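\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bl}{\bar{\ell}}

\title{A Short Proof of the Jacobian--Hessian Generalization Bound\\ for Cross-Entropy Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their study of dropout, Wei, Kakade, and Ma bound the test cross-entropy of a linear model using the gradient norm and Hessian trace of the loss on the training data. Their proof goes through covering numbers, chaining, and local Rademacher complexity. This work gives a short, self-contained proof that needs none of these tools. We add Gaussian noise to the weights, as in classical PAC-Bayes margin bounds, and compare the effect of the noise with that of lowering the logit of the true class. What remains is calculus in one variable. The argument also strengthens the bound: the Frobenius norm replaces the $(2,1)$-norm, $\log(nc)$ replaces $\log^3(nc)$, and a $\log\log n$ term disappears.
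\end{abstract}

\section{Introduction}

Dropout regularizes a network in ways that can be approximated using the first two derivatives of the loss \citep{wkm}. To explain why these derivatives should matter at test time, \citet[Theorem~4.1]{wkm} prove a generalization bound for linear models with cross-entropy loss. Its three main terms become small when the loss has small gradients and Hessians at the training examples.

The original proof introduces a smoothed worst-case loss, covers the class of weight matrices, evaluates Dudley's entropy integral, and invokes a local Rademacher complexity theorem. It then uses a third-derivative condition to return from the smoothed loss to the true one. Our argument rests instead on the monotonicity of cross-entropy in the gaps between each wrong logit and the true logit. If a perturbation moves every gap by at most $t$, it does no more harm than subtracting $t$ from the true logit. This lets us run the Gaussian margin argument of \citet{lst} and \citet{mca03} directly on the cross-entropy loss.

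Our contributions are the following.

1. We prove the bound of \citet{wkm}, in a stronger form (Section~\ref{sec:bound}), from two lemmas (Section~\ref{sec:proof}). The probabilistic tools are Markov's inequality, Jensen's inequality, and the Gaussian tail bound. No result from learning theory is assumed, not even the PAC-Bayes theorem.

2. \citet{wkm} obtain their bound as a special case of a statement about exponential-tailed losses. We do not need that statement, but Appendix~\ref{sec:general} shows that the same method proves it as well.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Notation.} There are $c\ge2$ classes, and $P$ is any distribution on $\R^d\times[c]$. The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d.\ from $P$, its empirical distribution is $P_n$, and $\kappa\triangleq\max_i\|x_i\|$. Here $\|\cdot\|$ is the Euclidean norm. For $W\in\R^{c\times d}$ with rows $w_j$, the Frobenius norm satisfies $\|W\|_F\le\|W^\top\|_{2,1}\triangleq\sum_j\|w_j\|$. We write $e_y$ for a standard basis vector, $D^kf[v]$ for the $k$-th derivative of $f$ at $v$, and $\lesssim$ for an inequality up to a universal constant factor. The numbers $A,B>0$ and $\delta\in(0,1)$ are fixed throughout.

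\medskip
\noindent{\bf Cross-Entropy Loss.} The loss of logits $v\in\R^c$ on label $y$ and its truncation are
\begin{align}\label{eq:ce}
\ell_y(v)\triangleq\log\Big(1+\sum_{j\ne y}e^{v_j-v_y}\Big),\qquad \bl_y\triangleq\min\{B,\ell_y\}.
\end{align}
Both are nondecreasing functions of the \emph{gaps} $v_j-v_y$, $j\neq y$. If $p$ is the softmax of $v$, then $D\ell_y[v]=p-e_y$ and $D^2\ell_y[v]=\diag(p)-pp^\top$. The bound depends on the positive quantities
\begin{align}\label{eq:munu}
\mu(W)\triangleq\E_{P_n}\big[\|D\ell_y[Wx]\|\big],\qquad \nu(W)\triangleq\E_{P_n}\big[\tr D^2\ell_y[Wx]\big].
\end{align}

\section{Bounding Generalization by the Loss Derivatives}\label{sec:bound}

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$ over $S$, every $W$ with $\|W\|_F\le A$ and every positive $\theta\ge\kappa^2\log(nc)$ satisfy
\begin{align*}
\E_P[\bl_y(Wx)]-1.01\,\E_{P_n}[\bl_y(Wx)]\lesssim{}&\frac{(A\mu(W))^{2/3}(\theta B)^{1/3}}{n^{1/3}}+\frac{A\sqrt{B\nu(W)\theta}}{\sqrt n}\\
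&+\frac{BA^2\theta}{n\Big(\log^2\big(\frac{BA^2\theta}{\nu(W)n}\big)+1\Big)}+\frac{B\log(e/\delta)}{n}.
\end{align*}
\end{theorem}

Theorem~4.1 of \citet{wkm} is this inequality for $\|W^\top\|_{2,1}\le A$ and $\theta=\kappa^2\log^3(nc)$, with last term $B(\log(1/\delta)+\log\log n)/n$. That statement tacitly takes $n\ge3$, so that $\log\log n>0$. It follows from Theorem~\ref{thm:main}, since $\|W\|_F\le\|W^\top\|_{2,1}$, $\log(nc)\ge1$, and $1\le11\log\log n$. (If $\kappa=0$, let $\theta\downarrow0$.) As in the original, $\kappa$ is measured on the sample, and $P$ need not have bounded support.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The first lemma compares the test loss with the training loss obtained after lowering each true logit by $t$.

\begin{lemma}\label{lem:margin}
With probability at least $1-\delta$ over $S$, every $W$ with $\|W\|_F\le A$ and every $t>0$ satisfy
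\begin{align*}
\E_P[\bl_y(Wx)]-1.01\,\E_{P_n}[\bl_y(Wx-te_y)]\lesssim\frac Bn\left(\frac{A^2\kappa^2\log(nc)}{t^2}+\log\frac e\delta\right).
\end{align*}
\end{lemma}

The second lemma bounds the cost of lowering the true logit.

\begin{lemma}\label{lem:growth}
For all $v\in\R^c$, $y\in[c]$, and $t\ge0$,
\begin{align*}
\bl_y(v-te_y)\le\bl_y(v)+t\,\|D\ell_y[v]\|+(e^t-1)^2\tr D^2\ell_y[v].
\end{align*}
\end{lemma}

The lemmas are proved in Sections~\ref{sec:margin} and~\ref{sec:growth}. Given them, we only have to choose $t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $a=BA^2\theta/n$, $\mu=\mu(W)$, and $\nu=\nu(W)$. On the event of Lemma~\ref{lem:margin}, Lemma~\ref{lem:growth} gives, for all $t>0$,
\begin{align*}
\E_P[\bl_y(Wx)]-1.01\,\E_{P_n}[\bl_y(Wx)]\lesssim\mu t+\nu(e^t-1)^2+\frac a{t^2}+\frac{B\log(e/\delta)}n.
\end{align*}
The theorem therefore follows from the inequality
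\begin{align}\label{eq:opt}
\inf_{t>0}\Big\{\mu t+\nu(e^t-1)^2+\frac a{t^2}\Big\}\lesssim a^{1/3}\mu^{2/3}+\sqrt{a\nu}+\frac a{\log^2(a/\nu)+1}\qquad(a,\mu,\nu>0).
\end{align}
To check it, set $s=\log(1+(a/\nu)^{1/4})$ and $t=\min\{(a/\mu)^{1/3},s\}$. The expression in braces is then at most $2a^{1/3}\mu^{2/3}+\sqrt{a\nu}+a/s^2$. If $a\le\nu$, then $s\ge\frac12(a/\nu)^{1/4}$, so $a/s^2\le4\sqrt{a\nu}$. If $a>\nu$, then $s\ge\frac14\max\{1,\log(a/\nu)\}$, so $a/s^2\le32a/(\log^2(a/\nu)+1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:margin}}\label{sec:margin}

We begin with two elementary facts. For a measurable $f:\R^d\times[c]\to[0,B]$, define
\begin{align*}
Z(f)\triangleq\frac n{101B}\big(\E_P[f]-1.01\,\E_{P_n}[f]\big)=\sum_{i=1}^n\Big(\frac{\E_P[f]}{101B}-\frac{f(x_i,y_i)}{100B}\Big).
\end{align*}
For $u\in[0,1]$ we have $e^{-u/100}\le(1+u/100)^{-1}\le1-u/101$. Hence $\E_P[e^{-f/(100B)}]\le e^{-\E_P[f]/(101B)}$, and by independence every fixed $f$ satisfies
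\begin{align}\label{eq:mgf}
\E_S\big[e^{Z(f)}\big]\le1.
\end{align}
Next, let $G\in\R^{c\times d}$ have i.i.d.\ $\mathcal N(0,1)$ entries. For any matrix $U$ and any bounded measurable $h$, translating the Gaussian density and applying Jensen's inequality gives
\begin{align}\label{eq:shift}
\log\E_G\big[e^{h(G)}\big]=\log\E_G\big[e^{h(U+G)-\langle U,G\rangle-\|U\|_F^2/2}\big]\ge\E_G[h(U+G)]-\tfrac12\|U\|_F^2.
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
For each integer $k\ge1$ and each $V\in\R^{c\times d}$, let
\begin{align*}
\sigma_k\triangleq A/\sqrt k,\qquad\gamma_k\triangleq2\sigma_k\sqrt{\log(nc)},\qquad f_{k,V}(x,y)\triangleq\bl_y\big(Vx-\gamma_k\|x\|e_y\big).
\end{align*}
None of these depends on $S$.

\medskip
\noindent{\bf Adding Noise.} By \eqref{eq:mgf} and Markov's inequality, with probability at least $1-\delta$ over $S$,
\begin{align*}
\sum_{k\ge1}2^{-k}\,\E_G\big[\exp Z(f_{k,\sigma_kG})\big]\le1/\delta.
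\end{align*}
Fix such a sample. For any $k$ and any $W$ with $\|W\|_F\le A$, apply \eqref{eq:shift} with $h(G)=Z(f_{k,\sigma_kG})$ and $U=W/\sigma_k$. Since $\|U\|_F^2\le k$, we get
\begin{align}\label{eq:noisy}
\E_G\big[Z(f_{k,W+\sigma_kG})\big]\le\log(2^k/\delta)+k/2\le2k+\log(1/\delta).
\end{align}

\noindent{\bf Removing Noise.} Fix $(x,y)$. Adding $\sigma_kGx$ to the logits changes each gap by a centered Gaussian of variance $2\sigma_k^2\|x\|^2$. This change exceeds $\gamma_k\|x\|$ in absolute value with probability at most $2e^{-\gamma_k^2/(4\sigma_k^2)}=2/(nc)$. Subtracting $\gamma_k\|x\|e_y$ raises each gap by $\gamma_k\|x\|$. So with probability at least $1-2/n$, the two operations together raise every gap by an amount in $[0,2\gamma_k\|x\|]$. As $\bl_y$ is nondecreasing in the gaps and takes values in $[0,B]$,
\begin{align}\label{eq:sandwich}
\bl_y(Wx)-\frac{2B}n\;\le\;\E_G\big[f_{k,W+\sigma_kG}(x,y)\big]\;\le\;\bl_y\big(Wx-2\gamma_k\|x\|e_y\big)+\frac{2B}n.
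\end{align}
Given $t>0$, take $k=1+\lfloor16A^2\kappa^2\log(nc)/t^2\rfloor$, so that $2\gamma_k\|x_i\|\le t$ for all $i$. Average the left inequality of \eqref{eq:sandwich} over $P$ and the right one over $P_n$. Together with \eqref{eq:noisy}, this gives
\begin{align*}
\E_P[\bl_y(Wx)]-1.01\,\E_{P_n}[\bl_y(Wx-te_y)]\le\frac{101B}n\big(2k+\log(1/\delta)\big)+\frac{5B}n.
\end{align*}
Substituting the value of $k$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}\label{sec:growth}

\begin{proof}
Let $p$ be the softmax of $v$ and let $q=1-p_y$. By \eqref{eq:ce}, $\phi(t)\triangleq\ell_y(v-te_y)-\ell_y(v)=\log(1-q+qe^t)$. For $0\le s\le t$,
\begin{align*}
\phi'(s)=q+\frac{q(1-q)(e^s-1)}{1-q+qe^s}\le q+q(1-q)(e^t-1).
\end{align*}
Integrating and using $t\le e^t-1$, we find $0\le\phi(t)\le qt+q(1-q)(e^t-1)^2$. Now $-q$ is a coordinate of $D\ell_y[v]$, so $q\le\|D\ell_y[v]\|$. Likewise, $q(1-q)$ is one of the nonnegative diagonal entries of $D^2\ell_y[v]$, so it is at most the trace. Finally, truncation at $B$ cannot enlarge the increment $\phi(t)$.
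\end{proof}

\subsection{Discussion of Proof}

Three features account for the brevity of the argument. First, the translation \eqref{eq:shift} turns one event about centered noise into a statement about all $W$, so no cover is built and no chaining is needed. Second, the factor $1.01$ is built into the exponential moment \eqref{eq:mgf}, which gives the $1/n$ scaling without localization. Third, only one direction in logit space matters, and the loss has a closed form along it, so third derivatives never appear.

The improvements come from the same steps. The cost of the translation is the squared Frobenius norm of $U$, and the single logarithm comes from the Gaussian tail in \eqref{eq:sandwich}. Selecting the scale $k$ after seeing the data costs $k\log2$. This is of the same order as the translation cost, which is why there is no $\log\log n$ term.

\section{Related Work}

The bound is due to \citet{wkm}, whose proof is the only earlier one we know. It consists of five lemmas and seven claims. It draws on the covering numbers of \citet{zhang}, Dudley's integral, the localization results of \citet{bousquet} and \citet{sst}, and a self-concordance argument of \citet{bach}. We keep its outer plan, which is to bound the test loss by a perturbed training loss, expand that loss, and optimize the size of the perturbation. In particular, \eqref{eq:opt} plays the role of their Lemma~B.3.

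The method behind Lemma~\ref{lem:margin} is classical for the 0-1 loss. \citet{lst} and \citet{mca03} derive margin bounds by adding Gaussian noise to a linear classifier. \citet{nbs} and \citet{bg} develop this approach for multiclass and nonlinear predictors, and \eqref{eq:sandwich} is a cross-entropy analogue of Lemma~1 of \citet{bg}. Inequalities \eqref{eq:mgf} and \eqref{eq:shift} are the usual proof of a linear PAC-Bayes bound \citep{catoni,mca13}, specialized to Gaussians. We claim no novelty for these ingredients. What we add is the observation that, combined with Lemma~\ref{lem:growth}, they yield the full derivative-dependent bound.

\citet{rk} use the same one-variable envelope of the cross-entropy loss to verify a self-bounding Lipschitz condition. Their bounds are proved by local Rademacher complexity and depend on the training loss rather than on its derivatives. More recently, \citet{lcg} derandomize PAC-Bayes bounds for smooth losses through the Rademacher complexity of a class of Jensen gaps. Their bounds involve derivatives of the model with respect to its parameters and global smoothness constants of the loss, rather than $\mu(W)$ and $\nu(W)$.

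\section{Conclusion}

The Jacobian--Hessian bound for cross-entropy is a margin bound evaluated at a well-chosen margin. Seen this way, it follows from a Gaussian change of variables and an estimate for $\log(1-q+qe^t)$. It also holds under a weaker norm constraint, and with fewer logarithmic factors, than originally stated.

\begin{thebibliography}{13}

\bibitem[Bach(2010)]{bach}
F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem[Biggs and Guedj(2022)]{bg}
F.~Biggs and B.~Guedj. On margins and derandomisation in PAC-Bayes. In \emph{AISTATS}, 2022. arXiv:2107.03955.

\bibitem[Bousquet(2002)]{bousquet}
O.~Bousquet. \emph{Concentration Inequalities and Empirical Processes Theory Applied to the Analysis of Learning Algorithms}. PhD thesis, \'Ecole Polytechnique, 2002.

\bibitem[Catoni(2007)]{catoni}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. Institute of Mathematical Statistics, 2007.

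\bibitem[Langford and Shawe-Taylor(2002)]{lst}
J.~Langford and J.~Shawe-Taylor. PAC-Bayes \& margins. In \emph{NIPS}, 2002.

\bibitem[Lemire~Paquin et~al.(2026)]{lcg}
A.~Lemire Paquin, B.~Chaib-Draa, and P.~Gigu\`ere. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.

\bibitem[McAllester(2003)]{mca03}
D.~McAllester. Simplified PAC-Bayesian margin bounds. In \emph{COLT}, 2003.

\bibitem[McAllester(2013)]{mca13}
D.~McAllester. A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118, 2013.

\bibitem[Neyshabur et~al.(2018)]{nbs}
B.~Neyshabur, S.~Bhojanapalli, and N.~Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In \emph{ICLR}, 2018.

\bibitem[Reeve and Kab\'an(2020)]{rk}
H.~W.~J. Reeve and A.~Kab\'an. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.

\bibitem[Srebro et~al.(2010)]{sst}
N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NIPS}, 2010.

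\bibitem[Wei et~al.(2020)]{wkm}
C.~Wei, S.~Kakade, and T.~Ma. The implicit and explicit regularization effects of dropout. In \emph{ICML}, 2020. arXiv:2002.12915.

\bibitem[Zhang(2002)]{zhang}
T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{Journal of Machine Learning Research}, 2:527--550, 2002.

\end{thebibliography}

\appendix

\section{Extension to Exponential-Tailed Losses}\label{sec:general}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It recovers Theorem~B.1 of \citet{wkm}, with $\log^2(nc)$ in place of $\log^3(nc)$. Let $\ell_y:\R^c\to[0,\infty)$ now be any convex $C^2$ loss whose Hessian trace is differentiable and satisfies, for some $\tau>0$,
\begin{align}\label{eq:tail}
\|D(\tr D^2\ell_y)[v]\|\le\tau\tr D^2\ell_y[v]\qquad\text{for all }v,y.
\end{align}
(Nonnegativity of the loss is implicit in the original statement.) Let $\bl_y=\min\{B,\ell_y\}$, and define $\mu(W)$ and $\nu(W)$ by \eqref{eq:munu}.

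\begin{theorem}\label{thm:general}
With probability at least $1-\delta$ over $S$, every $W$ with $\|W^\top\|_{2,1}\le A$ and every positive $\theta\ge\kappa^2\log^2(nc)$ satisfy
\begin{align*}
\E_P[\bl_y(Wx)]-1.01\,\E_{P_n}[\bl_y(Wx)]\lesssim a^{1/3}\mu^{2/3}+\sqrt{a\nu}+\frac{a\tau^2}{\log^2(a\tau^4/\nu)+1}+\frac{B\log(e/\delta)}n,
\end{align*}
where $a=BA^2\theta/n$, $\mu=\mu(W)$, and $\nu=\nu(W)$. The third term is read as $0$ if $\nu=0$.
\end{theorem}

A general loss has no single worst direction, so we use $\bl_y^{\,r}(v)\triangleq\max_{\|u\|\le r}\bl_y(v+u)$. The following statement replaces Lemma~\ref{lem:margin}.

\begin{lemma}\label{lem:general}
With probability at least $1-\delta$ over $S$, every $W$ with $\|W^\top\|_{2,1}\le A$ and every $r>0$ satisfy
\begin{align*}
\E_P[\bl_y(Wx)]-1.01\,\E_{P_n}[\bl_y^{\,r}(Wx)]\lesssim\frac Bn\left(\frac{A^2\kappa^2\log^2(nc)}{r^2}+\log\frac e\delta\right).
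\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For a unit vector $u$, let $T(s)=\tr D^2\ell_y[v+su]$. By \eqref{eq:tail}, $e^{-\tau s}T(s)$ is nonincreasing. By convexity, $u^\top D^2\ell_y[v+su]u\le T(s)\le e^{\tau s}T(0)$ for $s\ge0$. We integrate twice, as in \citet{bach} and \citet{wkm}, and use $e^t-1-t\le(e^t-1)^2$ to obtain, for all $t>0$,
\begin{align*}
\bl_y^{\,t/\tau}(v)\le\bl_y(v)+\frac t\tau\|D\ell_y[v]\|+\frac{(e^t-1)^2}{\tau^2}\tr D^2\ell_y[v].
\end{align*}
Insert this into Lemma~\ref{lem:general} with $r=t/\tau$, and apply \eqref{eq:opt} to the triple $(a\tau^2,\mu/\tau,\nu/\tau^2)$. If $\mu$ or $\nu$ vanishes, replace it by a positive number tending to $0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:general}}

The noise in the logits must now be small in Euclidean norm. We achieve this by giving each row of $W$ a noise variance roughly proportional to its norm. \citet{wkm} divide their covering error among the rows in the same proportions.

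\begin{proof}
For $k\ge1$, let $M_k$ be the set of $m\in\mathbb Z_{\ge0}^c$ with $\sum_jm_j\le k-1$, so that $|M_k|\le(c+1)^{k-1}$. Define
\begin{align*}
\Sigma_{k,m}\triangleq\frac Ak\diag(\sqrt{m_1},\dots,\sqrt{m_c}),\qquad\gamma_k\triangleq3A\sqrt{\frac{\log(en)}k},\qquad f_{k,V}(x,y)\triangleq\bl_y^{\,\gamma_k\|x\|}(Vx).
\end{align*}

\noindent{\bf Adding Noise.} By \eqref{eq:mgf} and Markov's inequality, with probability at least $1-\delta$,
\begin{align*}
\sum_{k\ge1}\frac{2^{-k}}{|M_k|}\sum_{m\in M_k}\E_G\big[\exp Z(f_{k,\Sigma_{k,m}G})\big]\le1/\delta.
\end{align*}
Fix such a sample. Given $W$ and $k$, set $m_j=\max\{0,\lceil k\|w_j\|/A\rceil-1\}$. Each nonzero $m_j$ is strictly less than $k\|w_j\|/A$, so $m\in M_k$. Write $\Sigma=\Sigma_{k,m}$. Let the $j$-th row of $U$ be $kw_j/(A\sqrt{m_j})$ if $m_j\ge1$, and zero otherwise. In the first case $k\|w_j\|/A\le2m_j$, and in the second $\|w_j\|\le A/k$. Consequently,
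\begin{align*}
\|U\|_F^2\le4\sum_jm_j\le4k,\qquad\|W-\Sigma U\|_F^2=\sum_{j:\,m_j=0}\|w_j\|^2\le\frac{A^2}k.
\end{align*}
With $V=\Sigma(U+G)$, inequality \eqref{eq:shift} now gives
\begin{align}\label{eq:noisy2}
\E_G[Z(f_{k,V})]\le3k+(k-1)\log(c+1)+\log(1/\delta).
\end{align}

\noindent{\bf Removing Noise.} For fixed $x$, we have $\|\Sigma Gx\|^2=A^2\|x\|^2Q/k$, where $Q=\sum_j(m_j/k)g_j^2$ and the $g_j$ are standard Gaussians. The weights $m_j/k$ sum to at most $1$, so convexity gives $\E[e^{Q/4}]\le\E[e^{g_1^2/4}]=\sqrt2$. Thus $Q\le4\log(en)$ with probability at least $1-1/n$, and in that case
\begin{align*}
\|Vx-Wx\|\le\|\Sigma U-W\|_F\|x\|+\|\Sigma Gx\|\le\gamma_k\|x\|.
\end{align*}
By the triangle inequality and $0\le\bl_y\le B$, it follows that
\begin{align*}
\bl_y(Wx)-\frac Bn\;\le\;\E_G[f_{k,V}(x,y)]\;\le\;\bl_y^{\,2\gamma_k\|x\|}(Wx)+\frac Bn.
\end{align*}
Take $k=1+\lfloor36A^2\kappa^2\log(en)/r^2\rfloor$, so that $2\gamma_k\kappa\le r$. Average the left inequality over $P$ and the right one over $P_n$, and apply \eqref{eq:noisy2}. Since $\log(en)\log(c+1)\lesssim\log^2(nc)$, the lemma follows.
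\end{proof}

\end{document}
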